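\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{col}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\GF}{\mathrm{GF}}

\begin{document}

\title{A Short Proof of the Functional-Repair Capacity of\\ Distributed Storage Systems in Packet Erasure Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed storage system keeps a file on $n$ nodes of size $\alpha$ so that any $k$ of them can rebuild it. Nodes fail one at a time. Each is functionally repaired by $d\ge k$ arbitrary helpers, which transmit $\beta'$ packets apiece, and packets are erased independently with probability $p$. Gerami, Xiao, Li, Fischione and Lin showed that the asymptotic capacity of this system is $\sum_{i=0}^{k-1}\min\{\alpha,(d-i)(1-p)\beta'\}$. We give a short, self-contained proof that uses no information flow graph and no network coding theorem. The code keeps the rank of every $s\le k$ nodes at or above the $s$-th partial sum of the capacity formula, and a greedy choice of packets restores this property after each failure. With the failure history known to the nodes, the file survives exponentially many repairs with high probability, and it survives forever if retransmission is allowed within the same average traffic. The same argument covers random linear codes over large fields with free packet headers. It also gives the capacity when any number of repairing storage nodes with fixed content are added.
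\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{S}{torage} systems in data centers and wireless networks must outlive the nodes they are built from. Whenever a node is lost, a new one is filled with data computed by the survivors. The traffic that this causes limits the size of the file that can be maintained, and the limit becomes tighter when repair packets are lost on the way.

Gerami, Xiao, Li, Fischione and Lin determined this limit for packet erasure links \cite[Proposition 1]{Gerami14}. If each node stores $\alpha$ packets, each of $d$ helpers transmits $\beta'$ packets, and any $k$ nodes must rebuild the file, then the asymptotic capacity is
\begin{equation}
\Cs=\sum_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\},\qquad \beta=(1-p)\beta',
\label{eq:C}
\end{equation}
where $p$ is the erasure probability. Their bandwidth-storage tradeoff is a consequence of this formula.

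The upper bound needs only one sequence of $k$ failures. The difficulty is achievability, since a code must withstand every sequence of failures, however long. The existing route bounds the minimum cut of every information flow graph and then applies a multicast coding theorem. A further argument is required if one fixed code is to work for an unbounded number of repairs.

We replace these steps by one observation. Suppose that every $s$ nodes have rank at least $r_s$, for each $s\le k$. Take $s<k$ surviving nodes together with the repair packets sent so far. As long as their joint rank is below $r_{s+1}$, \emph{every other helper still has a packet that raises it}, because that helper and the $s$ nodes already have rank at least $r_{s+1}$. It therefore suffices to count packets. The other helpers deliver at least $(d-s)\beta$ packets, and the new node keeps $\alpha$. So the property reproduces itself when $r_{s+1}-r_s=\min\{\alpha,(d-s)\beta\}$, which gives (\ref{eq:C}). The argument never looks at more than one repair.

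Section \ref{sec:background} reviews earlier proofs and fixes the notation. Section \ref{sec:capacity} contains the complete proof of (\ref{eq:C}). Sections \ref{sec:random} and \ref{sec:helper}, which that proof does not need, apply the same idea to random linear codes and to repairing storage nodes. Section \ref{sec:conclusion} concludes the paper.

\section{Background}\label{sec:background}
In a linear code over a finite field $\F$, the file is a vector $\mathbf m\in\F^B$, and each stored or transmitted symbol equals $\mathbf g^T\mathbf m$ for some \emph{global encoding vector} $\mathbf g$. Let $U_j\subseteq\F^B$ be the span of the vectors on node $j$, and put $U_S=\sum_{j\in S}U_j$ for a set $S$ of nodes. Node $j$ can compute the symbol belonging to any vector of $U_j$. The \emph{reconstruction property}, that any $k$ nodes recover the file, says that $U_S=\F^B$ whenever $|S|=k$. Repair is \emph{functional}, so the new node need not be a copy of the failed one.

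Reference \cite{Dimakis} established (\ref{eq:C}) for lossless links by min-cut analysis and linear network coding, with a field that grows with the information flow graph. Reference \cite{Wu} obtained a fixed field for unboundedly many repairs by the path-weaving technique, and \cite{ShumHu} treated cooperative repair by means of submodular flows. More recently, \cite{GaoShum1,GaoShum2} used signal flow graphs and gammoids to build fixed-field codes whose helpers do no computation, for $d=n-1$ or for helpers chosen by a prescribed rule. We do not aim at that additional property. For erasure links, \cite{Gerami14} offers two achievability arguments (see also \cite{Gerami13,Gerami16}). One invokes the coding theorem for lossy packet networks \cite{Lun}. The other protects a lossless regenerating code, taken from the literature, by an erasure code on each link. We keep this concatenation and supply the lossless code directly.

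The closest earlier work is that of Hollmann and Poh \cite{HollmannPoh}. They describe functional-repair codes by admissible collections of subspaces. For $k=d=n-1$ and one symbol per helper, they maintain our condition (\ref{eq:inv}) below, with equality, and repair with the aid of an MDS code. Reference \cite{Mital} also works with sufficient conditions on subspace dimensions, for broadcast repair. Thus the use of a dimension invariant is not new. What we add is the greedy argument showing that (\ref{eq:inv}) alone can be maintained for all parameters.

The remaining ingredients are familiar. Choosing one vector outside several subspaces at once is standard in network code design \cite{Jaggi,ARQ}, and its random counterpart is used in algebraic gossip \cite{Deb}. Our converse is the usual entropy form of the cut-set bound \cite{Shah}, conditioned on the erasures.

We use two textbook inequalities. Entropies are taken to base $q$.
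\begin{itemize}
\item \emph{Fano:} if $\mathbf m\in\GF(q)^M$ can be guessed from $O$ with error probability at most $\varepsilon$, then $H(\mathbf m\mid O)\le 1+\varepsilon M$.
\item \emph{Hoeffding:} a binomial variable with $t$ trials falls at least $\lambda>0$ below its mean with probability at most $e^{-2\lambda^2/t}$.
\end{itemize}
Table \ref{table:notation} collects the notation.

\begin{table}[t]
\caption{Notations}\label{table:notation}
\centering
\begin{tabular}{c l}
\hline\hline
Symbol & Meaning\\
\hline
$n,k,d$ & nodes in total, per reconstruction, and per repair\\
$L$ & block length, which tends to infinity\\
$M$ & file size in packets\\
$\alpha L$ & packets stored on a node\\
$\beta' L$ & packets transmitted by a helper\\
$p$, $\beta$ & erasure probability, and $(1-p)\beta'$\\
$a,b$ & symbols per node and per helper in the lossless code\\
$U_S$ & span of the encoding vectors on the nodes in $S$\\
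$N$ & $\sum_{s=0}^{k-1}\binom{n-1}{s}$, which is at most $2^{n-1}$\\[0.5ex]
\hline
\end{tabular}
\end{table}

\section{Capacity in erasure networks}\label{sec:capacity}
\subsection{Problem formulation}
Fix $1\le k\le d\le n-1$, real numbers $\alpha,\beta'>0$, and $0\le p<1$. A packet is an element of $\GF(q)$, for any prime power $q$. The file $\mathbf m$ is uniform on $\GF(q)^M$. The source writes at most $\alpha L$ packets on each node and then leaves.

Nodes fail one at a time, and each is repaired before the next one fails. The failed node and its $d$ helpers are arbitrary. The list of these choices is the \emph{history}. A code may depend on the past history, just as a network code depends on its information flow graph, but not on the future. Helpers transmit functions of their content, and each packet is erased independently with probability $p$. The new node sees which packets arrive and stores at most $\alpha L$ packets computed from them. Codes may be nonlinear or randomized, but the decision to transmit a packet may not depend on the file.

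Reference \cite{Gerami14} lets the number of transmissions tend to infinity and allows potentially infinitely many repairs. This needs some care. If $p>0$ and the number of transmissions per repair is bounded, then almost surely some $k$ consecutive repairs eventually lose all their packets. We therefore treat both natural readings.

\begin{mydef}\label{def:cap}
A rate $R$ is \emph{achievable without retransmission} if, for all $T$ and $\varepsilon>0$ and all large $L$, there is a code with $M\ge RL$ such that each helper transmits at most $\beta'L$ packets per repair and, for every history, the reconstruction property holds through $T$ repairs with probability at least $1-\varepsilon$.

It is \emph{achievable with retransmission} if, for all large $L$, there is a code with $M\ge RL$ in which the new node may request further packets, each helper transmits at most $\beta'L$ packets in expectation in each repair, and, for every infinite history, the reconstruction property holds forever with probability one.

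In either case the capacity is the supremum of the achievable rates.
\end{mydef}

\begin{pro}\label{pro:main}
With or without retransmission, the capacity equals $\Cs$ in (\ref{eq:C}). Moreover, for each $R<\Cs$ there is $c>0$ such that, for all large $L$, a single linear code with $M\ge RL$ and no retransmission survives $T$ repairs with probability at least $1-Te^{-cL}$, for every $T$ and every history.
\end{pro}

\subsection{Repair in lossless networks}
The first lemma is the greedy choice of packets.

\begin{lem}\label{lem:greedy}
Let $\mathcal V$ be a family of at most $|\F|$ subspaces of $\F^B$, and let $X_1,\dots,X_m$ be a list of subspaces of $\F^B$. There are vectors $x_j\in X_j$ whose span $Y$ satisfies
\begin{equation*}
\dim(V+Y)\ge\min\{r,\ \dim V+\ell\}
\end{equation*}
whenever $V\in\mathcal V$ and at least $\ell$ indices $j$ have $\dim(V+X_j)\ge r$.
\end{lem}
\begin{proof}
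Choose the vectors in order, and let $Y_{j-1}$ be the span of $x_1,\dots,x_{j-1}$. Take $x_j\in X_j$ outside all those spaces $V+Y_{j-1}$, $V\in\mathcal V$, that do not contain $X_j$. These spaces cannot cover $X_j$: there are at most $|\F|$ of them, each contains at most $|X_j|/|\F|$ of its vectors, and all contain $0$.

Suppose that $\dim(V+Y)<r$. If $\dim(V+X_j)\ge r$, then $V+Y_{j-1}$ is too small to contain $X_j$, so $x_j\notin V+Y_{j-1}$. Hence the dimension rises at least $\ell$ times.
\end{proof}

One application for the helpers and one for the new node give the code.

\begin{lem}\label{lem:lossless}
Let $a,b\ge0$ be integers, let $|\F|\ge N$, and put
\begin{equation}
r_s=\sum_{i=0}^{s-1}\min\{a,(d-i)b\},\qquad 0\le s\le k.
\label{eq:r}
\end{equation}
Over lossless links, there is a linear code for a file of $B=r_k$ symbols, with $a$ symbols per node and $b$ symbols per helper, that keeps the reconstruction property forever under every history.
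\end{lem}
\begin{proof}
We maintain
\begin{equation}
\dim U_S\ge r_{|S|}\quad\text{for all sets $S$ of at most $k$ nodes}.
\label{eq:inv}
\end{equation}
For $|S|=k$ this is the reconstruction property. Suppose that (\ref{eq:inv}) holds and a node fails. Let $S$ range over the $N$ sets of fewer than $k$ survivors, write $s=|S|$, and let $\mathcal V$ consist of the spaces $U_S$.

\emph{Step 1 (transmit).} Apply Lemma \ref{lem:greedy} to the list that contains $b$ copies of $U_j$ for each helper $j$. Each helper transmits the $b$ symbols chosen from its space. At least $d-s$ helpers $j$ lie outside $S$, and each of them has $\dim(U_S+U_j)\ge r_{s+1}$ by (\ref{eq:inv}). So the span $Y$ of the transmitted vectors satisfies
\begin{equation}
\dim(U_S+Y)\ge\min\{r_{s+1},\,r_s+(d-s)b\}=r_{s+1}.
\label{eq:step1}
\end{equation}

\emph{Step 2 (store).} Apply Lemma \ref{lem:greedy} to $a$ copies of $Y$. The new node stores the chosen symbols. By (\ref{eq:step1}), its space $U'\subseteq Y$ satisfies
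\begin{equation}
\dim(U_S+U')\ge\min\{r_{s+1},\,r_s+a\}=r_{s+1}.
\label{eq:step2}
\end{equation}
This is (\ref{eq:inv}) for the sets that contain the new node. The other sets are unchanged.

To start the system, the source fills the nodes one after another by Step 2. Here $Y=\F^B$, so (\ref{eq:step1}) is trivial, and $S$ ranges over the sets of fewer than $k$ nodes already filled.
\end{proof}

If ties are broken by a fixed rule, all encoding vectors are functions of the past history, so they need not be transmitted. Note also that the field size $N$ does not depend on $a$, $b$, or the number of repairs.

\subsection{Proof of Proposition \ref{pro:main}}
\begin{proof}[Achievability]
Given $R<\Cs$, fix $0<\eta<1/3$ with $(1-3\eta)\Cs>R$. Regard $n$ packets as one symbol of $\F=\GF(q^n)$, so that $|\F|\ge2^n>N$. Use Lemma \ref{lem:lossless} with
\begin{equation*}
a=\lfloor\alpha L/n\rfloor,\qquad b=\lfloor(1-3\eta)\beta L/n\rfloor .
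\end{equation*}
The file has $M=nr_k\ge(1-3\eta)\Cs L-nkd$ packets, which is at least $RL$ for large $L$.

Each helper multiplies its $nb$ packets by a $t\times nb$ matrix $G$ over $\GF(q)$, where $t=\lfloor(1-\eta)\beta'L\rfloor$, and transmits the result. By Hoeffding's inequality, at least $(1-2\eta)\beta L\ge nb+\eta\beta L$ packets arrive, except with probability $e^{-\Omega(L)}$. If $G$ is uniformly random, a union bound over nonzero vectors shows that the rows of these packets have a nontrivial kernel with probability at most $q^{-\eta\beta L}$. Fix a matrix $G$ that does no worse than this average. Then, for some $c>0$ and all large $L$, the new node decodes the symbols of all $d$ helpers except with probability $\delta\le e^{-cL}$.

Without retransmission, the first $T$ repairs therefore run exactly as in Lemma \ref{lem:lossless} with probability at least $1-T\delta$. With retransmission, the new node has the attempt repeated until it can decode, which it recognizes from the erasure pattern. Almost surely every repair ends, and no error is ever made. Each helper transmits $t/(1-\delta)$ packets in expectation, which is at most $\beta'L$ once $\delta\le\eta$.
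\end{proof}

\begin{proof}[Converse]
Let nodes $1,\dots,k$ fail in this order, each being repaired by the other $d$ nodes of $\{1,\dots,d+1\}$. Let $W_1,\dots,W_k$ be their new contents. Let $Z$ consist of all erasure indicators and all random choices of the code. It is independent of $\mathbf m$, and it determines how many packets each helper delivers. The expectation of this number is at most $\beta L$, since the erasure of a packet is independent of the decision to send it.

Given $Z$ and $W_1,\dots,W_i$, the content $W_{i+1}$ is determined by the packets delivered by its $d-i$ remaining helpers. Hence
\begin{equation}
H(W_{i+1}\mid W_1,\dots,W_i,Z)\le\min\{\alpha,(d-i)\beta\}L.
\label{eq:conv}
\end{equation}
If these $k$ nodes rebuild the file with error probability at most $\varepsilon$, the chain rule and Fano's inequality give
\begin{align*}
M&=H(\mathbf m\mid Z)\le H(W_1,\dots,W_k\mid Z)+1+\varepsilon M\\
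&\le\Cs L+1+\varepsilon M .
\end{align*}
Letting $L\to\infty$ and $\varepsilon\to0$ yields $R\le\Cs$ in both cases of Definition \ref{def:cap}.
\end{proof}

Since $\Cs$ depends on $\beta'$ and $p$ only through $(1-p)\beta'$, the bandwidth-storage tradeoff is the lossless one with the repair-bandwidth divided by $1-p$, as found in \cite{Gerami14}.

\section{Repair by random linear codes}\label{sec:random}
Reference \cite{Gerami14} also states that random linear codes over a large field approach $\Cs$. This too follows from our observation, because a random vector nearly always does what the greedy one does.

In the \emph{random scheme}, each helper transmits $\lfloor\beta'L\rfloor$ independent, uniformly random linear combinations of its packets. Each node stores $\lfloor\alpha L\rfloor$ such combinations of the packets that reach it, or of the source packets at the start. No node needs the history. Instead, as in \cite{Lun}, each packet carries its global encoding vector in a header whose cost is not counted. The converse above still applies, since the headers are functions of $Z$.

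\begin{pro}\label{pro:random}
Let $0<R<(1-1/q)\Cs$. There is $c>0$ such that, for all large $L$, the random scheme with free headers keeps the reconstruction property for a file of $M\ge RL$ packets through $T$ repairs with probability at least $1-(T+1)e^{-cL}$, for every $T$ and every history.
\end{pro}
\begin{proof} See Appendix A. \end{proof}

\section{Repair with repairing storage nodes}\label{sec:helper}
To lower the repair-bandwidth, \cite{Gerami14} adds $h\ge1$ \emph{repairing storage nodes} to the $n$ \emph{complete} ones. Each holds at most $\alpha'L$ packets, which are written by the source and never change. These nodes join the $d$ helpers in every repair, with the same transmission budget and the same kind of link. Data collectors do not contact them. Write
\begin{equation*}
\Cs(x)=\sum_{i=0}^{k-1}\min\{\alpha,(x-i)\beta\}.
\end{equation*}

\begin{pro}\label{pro:helper}
With $h$ repairing storage nodes of size $\alpha'\ge0$, the capacity in either sense of Definition \ref{def:cap} is
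\begin{equation*}
\min\{\Cs(d+h),\ \Cs(d)+h\alpha'\}.
\end{equation*}
\end{pro}
\begin{proof} See Appendix B. \end{proof}

Comparing the two terms shows when these nodes are as useful as $h$ further complete helpers.

\begin{col}
The least $\alpha'$ for which the capacity equals $\Cs(d+h)$ is $(\Cs(d+h)-\Cs(d))/h$. At the minimum bandwidth point $\alpha=(d+h)\beta$, this is $k\beta$. At the minimum storage point $\alpha=(d+h-k+1)\beta$, it is $\frac{\beta}{h}\sum_{j=0}^{k-1}\max\{h-j,0\}$, which equals $(h+1)\beta/2$ when $h\le k$.
\end{col}

For $h=1$ these are the values $k\beta$ and $\beta$ obtained in \cite{Gerami14}.

\section{Conclusions}\label{sec:conclusion}
We proved the functional-repair capacity formula for independent packet erasures by maintaining one rank inequality for each set of at most $k$ nodes. The inequality for $s+1$ nodes guarantees that no helper runs out of useful packets for a set of $s$ nodes that excludes it, so a greedy repair always succeeds. The same reasoning handles random linear codes and repairing storage nodes. We have not considered exact repair, or the optimization of the repair-bandwidth at a fixed finite block length that is also studied in \cite{Gerami14}.

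\appendix
\subsection{Proof of Proposition \ref{pro:random}}
Fix $\theta$ with $R/\Cs<\theta<1-1/q$. In this proof, replace (\ref{eq:r}) by
\begin{equation*}
r_s=\sum_{i<s}\Delta_i,\qquad \Delta_i=\lfloor\theta L\min\{\alpha,(d-i)\beta\}\rfloor .
\end{equation*}
Take $\F=\GF(q)$ and $M=B=r_k$, which is at least $RL$ for large $L$. Suppose that (\ref{eq:inv}) holds before a repair, and fix a set $S$ of $s<k$ survivors.

Reveal, one at a time, the transmissions of $d-s$ helpers outside $S$. Let $V$ be the span of $U_S$ and those revealed vectors that have arrived. Call a transmission a success if it enlarges $V$ or if $\dim V\ge r_{s+1}$ already. When $\dim V<r_{s+1}$, the space $U_j$ of the sender is not contained in $V$, by (\ref{eq:inv}). A uniform vector of $U_j$ then lies outside $V$ with probability at least $1-1/q$. So each transmission succeeds with conditional probability at least $(1-p)(1-1/q)$.

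The number of successes therefore stochastically dominates a binomial variable with $(d-s)\lfloor\beta'L\rfloor$ trials and this success probability. Its mean exceeds $\Delta_s$ by $\Omega(L)$. Since $\Delta_s$ successes suffice, the span $Y$ of all received vectors has $\dim(U_S+Y)\ge r_{s+1}$ except with probability $e^{-\Omega(L)}$.

Given such a $Y$, apply the same argument to the $\lfloor\alpha L\rfloor$ stored vectors, which are independent and uniform in $Y$. Each succeeds with conditional probability at least $1-1/q$, so $\dim(U_S+U')\ge r_{s+1}$ except with probability $e^{-\Omega(L)}$. The start of the system consists of $n$ such storing steps with $Y=\F^B$. A union bound over the sets $S$, the start, and the $T$ repairs completes the proof.

\subsection{Proof of Proposition \ref{pro:helper}}
\emph{Converse.} Use the history from the converse of Proposition \ref{pro:main}. With $h$ more helpers, (\ref{eq:conv}) holds with $d+h$ in place of $d$, which gives the bound $\Cs(d+h)$. If we also condition on the content of the repairing storage nodes, then (\ref{eq:conv}) holds as written. That content has entropy at most $h\alpha'L$, which gives the bound $\Cs(d)+h\alpha'$.

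\emph{One repairing storage node, lossless links.} In the setting of Lemma \ref{lem:lossless}, let $|\F|\ge2N$, and add one node that stores $a'$ symbols and transmits $w$ symbols per repair. With $r_s$ as in (\ref{eq:r}), put
\begin{equation*}
u_s=\sum_{i<s}\min\{a,(d-i)b+w\},\quad \rho_s=\min\{u_s,\,a'+r_s\}.
\end{equation*}
We claim that a file of $B=\rho_k$ symbols can be maintained forever. If $a'>u_k-r_k$, lower it to that value, which leaves $\rho_k$ unchanged. Thus we may assume $B=a'+r_k$. Give the added node any subspace $P\subseteq\F^B$ of dimension $a'$. For all sets $S$ of at most $k$ complete nodes, we maintain
\begin{equation}
\dim U_S\ge\rho_{|S|},\qquad \dim(U_S+P)\ge a'+r_{|S|}.
\label{eq:inv2}
\end{equation}
Neither $u_s$ nor $r_s$ grows by more than $\min\{a,(d-s)b+w\}$ from $s$ to $s+1$. Hence
\begin{equation}
\rho_{s+1}\le\rho_s+\min\{a,(d-s)b+w\}.
\label{eq:inc}
\end{equation}

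In a repair, let $S$ range over the sets of $s<k$ surviving complete nodes. First apply Lemma \ref{lem:greedy} to $w$ copies of $P$ and the spaces $U_S$. The added node transmits the chosen symbols, whose vectors span a space $Y_0$ with
\begin{align*}
\dim(U_S+Y_0)&\ge\min\{a'+r_s,\ \rho_s+w\}\\
&\ge\rho_{s+1}-(d-s)b .
\end{align*}
The last step uses (\ref{eq:inc}) and $\rho_{s+1}\le a'+r_{s+1}\le a'+r_s+(d-s)b$.

Next perform Step 1 of Lemma \ref{lem:lossless}, with $\mathcal V$ consisting of the spaces $U_S+Y_0$ and $U_S+P$. Apply (\ref{eq:inv2}) to $S\cup\{j\}$ for each complete helper $j\notin S$. It follows that the span $Y\supseteq Y_0$ of all transmitted vectors satisfies
\begin{equation*}
\dim(U_S+Y)\ge\rho_{s+1},\quad \dim(U_S+P+Y)\ge a'+r_{s+1}.
\end{equation*}
Finally perform Step 2, with $\mathcal V$ consisting of the spaces $U_S$ and $U_S+P$. Both bounds in (\ref{eq:inv2}) grow by at most $a$ from $s$ to $s+1$, so (\ref{eq:inv2}) is restored. Since (\ref{eq:inv2}) holds for $S=\emptyset$, the same Step 2 with $Y=\F^B$ starts the system. This proves the claim.

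\emph{The general case.} Take $\F=\GF(q^n)$, so that $|\F|\ge2N$, and let $0<\eta<1/3$. Split the file into $h$ equal parts. Store each part by the code just built, using all the complete nodes and a different repairing storage node for each part. Choose
\begin{equation*}
a=\Big\lfloor\frac{\alpha L}{nh}\Big\rfloor,\quad
b=\Big\lfloor\frac{(1-3\eta)\beta L}{nh}\Big\rfloor,\quad
a'=\Big\lfloor\frac{\alpha'L}{n}\Big\rfloor,
\end{equation*}
and $w=hb$. All storage limits are met. Every helper of either kind has $nhb\le(1-3\eta)\beta L$ packets to deliver, and it protects them as in the proof of Proposition \ref{pro:main}. The file has
\begin{equation*}
nh\rho_k\ge(1-3\eta)L\min\{\Cs(d+h),\,\Cs(d)+h\alpha'\}-O(1)
\end{equation*}
packets. Since $\eta$ is arbitrarily small, the proof is complete.

\begin{thebibliography}{99}
\bibitem{Gerami14} M. Gerami, M. Xiao, J. Li, C. Fischione, and Z. Lin, ``Repair for distributed storage systems in packet erasure networks,'' arXiv:1405.3188, 2014.
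\bibitem{Dimakis} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, 2010.
\bibitem{Wu} Y. Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 28, no. 2, 2010.
\bibitem{ShumHu} K. W. Shum and Y. Hu, ``Cooperative regenerating codes,'' arXiv:1207.6762, 2012.
\bibitem{GaoShum1} M. Gao and K. W. Shum, ``Regenerating codes with minimal disk I/O cost achieving optimal tradeoff between storage and repair bandwidth,'' arXiv:2601.09300, 2026.
\bibitem{GaoShum2} M. Gao and K. W. Shum, ``Access-optimal functional-repair regenerating codes,'' arXiv:2612.12948, 2026.
\bibitem{Gerami13} M. Gerami and M. Xiao, ``Repair for distributed storage systems with erasure channels,'' arXiv:1301.7054, 2013.
\bibitem{Gerami16} M. Gerami, M. Xiao, J. Li, C. Fischione, and Z. Lin, ``Repair for distributed storage systems with packet erasure channels and dedicated nodes for repair,'' \emph{IEEE Trans. Commun.}, 2016.
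\bibitem{Lun} D. S. Lun, M. M\'edard, R. Koetter, and M. Effros, ``On coding for reliable communication over packet networks,'' \emph{Physical Communication}, vol. 1, no. 1, 2008.
\bibitem{HollmannPoh} H. D. L. Hollmann and W. Poh, ``Characterizations and construction methods for linear functional-repair storage codes,'' arXiv:1307.5583, 2013.
\bibitem{Mital} N. Mital, K. Kralevska, C. Ling, and D. G\"und\"uz, ``Functional broadcast repair of multiple partial failures in wireless distributed storage systems,'' arXiv:2111.07884, 2021.
\bibitem{Jaggi} S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 6, 2005.
\bibitem{ARQ} J. K. Sundararajan, D. Shah, and M. M\'edard, ``ARQ for network coding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008.
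\bibitem{Deb} S. Deb, M. M\'edard, and C. Choute, ``Algebraic gossip: A network coding approach to optimal multiple rumor mongering,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 6, 2006.
\bibitem{Shah} N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, ``Distributed storage codes with repair-by-transfer and nonachievability of interior points on the storage-bandwidth tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 3, 2012.
\end{thebibliography}

\end{document}
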